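\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,esint}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lq}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Interface regularity for melting with convection]{Interface regularity for a one-phase melting problem with natural convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, the solid-liquid interface of a one-phase melting problem with convection is studied. The substance is initially solid, and the velocity is any divergence-free field in a subcritical Ladyzhenskaya--Prodi--Serrin class. Away from the walls and outside a closed singular set, the interface of every weak solution is shown to be a $C^{1,\gamma}$ space-time hypersurface on which the Stefan condition holds pointwise. No flatness or smallness is assumed. For bounded velocities in $\R^n$, the singular set has parabolic dimension at most $n-1$, which is optimal. The result is then applied to the two-dimensional problem coupled with the Navier--Stokes--Boussinesq equations. For every non-negative square integrable boundary heat flux, a global weak solution is constructed whose interface is a $C^{1,\gamma}$ curve inside the container at all times outside a set of Hausdorff dimension at most $1/2$.
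\end{abstract}

\maketitle

\section{Introduction}

When a phase change material is heated through a wall, as in latent heat storage or metal processing, the melt does not stay at rest. Buoyancy sets it in motion, and the flow shapes the solid-liquid interface. Work on the control of such processes follows two routes. Front tracking methods \cite{HZ,Baran} take the interface to be a regular curve and derive optimality conditions formally. Mezzan and Tber \cite{MT} use instead a single domain formulation, in which temperature and solid fraction are complementary and the Stefan condition is only implicit. They prescribe the velocity, and they name the coupling with the momentum and mass balances as the step required for realistic applications.

Our aim is to decide whether the two descriptions agree. Does a weak solution with convection have an interface with a normal and a speed, obeying the Stefan condition? Some singularities are unavoidable, since fronts collide. In the coupled problem there is also a circular difficulty: the regularity of the interface depends on that of the flow, which lives in a domain bounded by this same interface.

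Without convection the answer is classical. The time integral of the temperature solves an obstacle problem \cite{Duvaut}, the temperature is continuous \cite{CF}, and the interface is regular except where the solid has zero density \cite{Caf77}. Figalli, Ros-Oton and Serra \cite{FRS} proved that the singular set has parabolic dimension at most $n-1$ and, among finer results, that in the plane the singular times have dimension zero. Obstacle problems with variable data are treated in \cite{LM} and in the recent preprint \cite{Long}, which obtains zero-dimensional singular times in all dimensions. An unsteady velocity, however, does not commute with time integration. It produces a memory term that is not covered by these works. Results that avoid the obstacle problem start from a flat or Lipschitz interface; see \cite{DFS,FFGJ} and, for Hele-Shaw flow with drift, \cite{KZ,Zhang}. The work closest to ours in spirit is \cite{CJK}, where a tumor growth model is reduced to an obstacle problem with a memory term of order zero. For Stefan problems coupled with viscous flow, weak solutions go back to \cite{CDK,DF}, and classical solutions exist for a short time \cite{BD}. We know of no earlier regularity result for the interface of global solutions with large data.

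We treat the one-phase problem, with a substance that is initially solid at the melting temperature, and our regularity statements are interior ones. The circle is broken in two steps. First we prove partial regularity for every divergence-free velocity in $L^s(0,T;L^q)$ with $n/q+2/s<1$ (Theorem \ref{thm-main}). The starting point is that the whole memory term is controlled by the present value of the integrated temperature. The strategy for counting singular points is that of \cite{FRS}. Since the second derivative estimates used there are not available, we replace them, together with the frequency formula, by an explicit harmonic test function. Then we show that a two-dimensional Navier--Stokes flow stays bounded in $H^1$ while the solid recedes, however rough the solid is. This yields, for every non-negative $L^2$ heat flux, a global solution of the planar coupled problem whose interface is regular outside a set of times of dimension at most $1/2$ (Theorem \ref{thm-coupled}). In three dimensions we obtain partial regularity when the convective term of the momentum equation is neglected.

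\section{State equation}

\subsection*{Mathematical model}

Let $\Omega\subset\R^n$, $n\ge2$, be open and let $Q=\Omega\times(0,T)$. The temperature $y$ and the solid fraction $\xi$ satisfy
\[
\tag{$\mathcal{M}$}
\left\{\begin{array}{ll}
\partial_t y+v\cdot\nabla y-\Delta y=\partial_t\xi & \text{in }Q,\\
y\ge0,\quad 0\le\xi\le1,\quad y\,\xi=0 & \text{in }Q,\\
y(0)=0,\quad \xi(0)=1 & \text{in }\Omega.
\end{array}\right.
\]
On the velocity we assume only that, for some finite $q,s\geq1$,
\begin{equation}\label{V}
\dv v=0,\qquad v\in L^s\big(0,T;L^q_{loc}(\Omega)\big),\qquad \sigma:=1-\frac nq-\frac2s>0 .
\end{equation}
The model of \cite{MT} contains the further term $v\cdot\nabla\xi=\dv(\xi v)$, which vanishes when the solid is at rest. No boundary condition is imposed until Section \ref{sec-coupled}, so $\Omega$ may be any initially solid part of a larger container.

\subsection*{Variational formulation}

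We set $y=0$, $\xi=1$ and $v=0$ for $t<0$. A pair $(y,\xi)$ is a weak solution of $(\mathcal M)$ if
\[
y\in L^\infty\big(0,T;L^2_{loc}(\Omega)\big)\cap L^2\big(0,T;H^1_{loc}(\Omega)\big),
\]
the second line of $(\mathcal M)$ holds a.e., and
\[
\A y:=\partial_t y+\dv(vy)-\Delta y=\partial_t\xi\qquad\text{in }\mathcal D'\big(\Omega\times(-\infty,T)\big).
\]
Notice that $vy\in L^2_{loc}$ by \eqref{V}. We write $\dim_H$ for the Hausdorff dimension, and $\dim_{par}$ for the Hausdorff dimension with respect to the distance $|x-x'|+|t-t'|^{1/2}$.

\begin{thm}\label{thm-main}
Assume \eqref{V} and let $(y,\xi)$ be a weak solution of $(\mathcal M)$.

\textup{(i)} The temperature is continuous in $Q$. There is a continuous melting time $\theta:\Omega\to(0,T]$ such that $\{y>0\}=\{t>\theta(x)\}$ and $\xi=\chi_{\{t\le\theta(x)\}}$ a.e. In $\{\theta<T\}$, the function $\theta$ is locally H\"older continuous with every exponent less than $1$.

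\textup{(ii)} Let $\I=\{(x,t)\in Q:t=\theta(x)\}$ be the interface. Let $\Sigma$ be the set of $(x_0,t_0)\in\I$ such that the solid $\{\theta\ge t_0\}$ has Lebesgue density zero at $x_0$. Then $\Sigma$ is closed in $Q$. If $(x_0,t_0)\in\I\setminus\Sigma$, then $\theta$ is $C^{1,\gamma}$ near $x_0$ with $\gamma=\gamma(n,q,s)>0$, $\nabla\theta(x_0)\ne0$, and
\begin{equation}\label{Stefan}
y(x,t_0)=\frac{\big(-\nabla\theta(x_0)\cdot(x-x_0)\big)_+}{|\nabla\theta(x_0)|^2}+O\big(|x-x_0|^{1+\gamma}\big).
\end{equation}

\textup{(iii)} We have $\dim_{par}\Sigma\le n-\sigma$. The slices $\Sigma_t=\{x:(x,t)\in\Sigma\}$ satisfy
\begin{align*}
\dim_H\{t:\Sigma_t\neq\emptyset\}&\le 1/(1+\sigma) &&\text{if }n=2,\\
\dim_H\Sigma_t&\le n-2-\sigma\quad\text{for a.e. }t &&\text{if }n\ge3.
\end{align*}
\end{thm}

Relation \eqref{Stefan} is the Stefan condition: the normal speed $1/|\nabla\theta|$ equals the slope of the temperature on the liquid side. For bounded $v$ we may let $\sigma\to1$ and obtain $\dim_{par}\Sigma\le n-1$. This is optimal already for $v=0$, because the two planar fronts in a slab heated from both faces meet along a hyperplane.

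The three parts are proved in Sections \ref{sec-time}, \ref{sec-reg} and \ref{sec-sing}. The classical results (B1)--(B5) that we use are recalled in Appendix B.

The theorem is local, and it suffices to prove it with $T$ replaced by any smaller time. Hence we assume that the solution is defined slightly beyond $T$, that centers of balls lie in a fixed compact subset of $\Omega$, and that radii are small. Constants $C,c>0$ may depend on this compact set and on the solution. Those depending only on $n,q,s$ are called universal. For $z_0=(x_0,t_0)$ we write $Q_r(z_0)=B_r(x_0)\times(t_0-r^2,t_0]$.

\subsection*{Time integration}

\begin{lem}\label{lem-sub}
We have $\A y=\partial_t\xi\le0$. In particular $y$ is locally bounded.
\end{lem}

\begin{proof}
Let $e=y-\xi$, so that $y=e_+$. Put $H_\eps(y)=\min(y/\eps,1)$ and $G_\eps(y)=\int_0^yH_\eps$. The function $e\mapsto G_\eps(e_+)$ is convex, so
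\[
G_\eps(y(t))-G_\eps(y(t-h))\le H_\eps(y(t))\,\big(e(t)-e(t-h)\big).
\]
We average the equation over $(t-h,t)$ and test with $H_\eps(y)\phi$, where $0\le\phi\in C_c^\infty$. Letting $h\to0$ and discarding the term $\phi H_\eps'(y)|\nabla y|^2\geq0$ gives
\[
\iint -G_\eps(y)\,\partial_t\phi+H_\eps(y)\big(\nabla y\cdot\nabla\phi+\phi\,v\cdot\nabla y\big)\le0 .
\]
As $\eps\to0$ this becomes $\A y\le0$. Boundedness follows from (B1).
\end{proof}

We introduce
\[
w(x,t)=\int_0^ty(x,\tau)\,d\tau,\qquad F(x,t)=\int_0^t (vy)(x,\tau)\,d\tau .
\]
Integrating $(\mathcal M)$ we obtain, for a.e. $t$,
\begin{equation}\label{E}
\Delta w=1-\xi+y+\dv F\qquad\text{in }\Omega .
\end{equation}
Since $F\in L^\infty(0,T;L^q_{loc})$, we have $w\in L^\infty(0,T;W^{1,q}_{loc})$ with $q>n$. Moreover $\partial_tw=y$ is locally bounded, so $w$ is continuous. For fixed $(x_0,t)$ let $B_r=B_r(x_0)$ and $S(r)=\sup_{B_r}w(\cdot,t)$.

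The field $F$ depends on the whole history of the flow. The next lemma bounds it by the present value of $w$, with a gain of $r^\sigma$ over the natural scaling.

\begin{lem}\label{lem-mem}
With $C$ independent of $x_0$, $t$ and $r$,
\[
S(r)+r^{1-\sigma}\Big(\fint_{B_r}|F(\cdot,t)|^q\Big)^{1/q}\le C\fint_{B_{2r}}w(\cdot,t).
\]
\end{lem}

\begin{proof}
For $j\ge0$ let $m_j$ be the essential supremum of $y$ on $Q_r(x_0,t-jr^2)$. The doubled cylinders overlap at most four times, so Lemma \ref{lem-sub} and (B1) give
\[
\sum_jr^2m_j\le C\fint_{B_{2r}}w(\cdot,t).
\]
Clearly $S(r)\le\sum_j r^2m_j$. By the inequalities of Minkowski and H\"older,
\[
\|F(\cdot,t)\|_{L^q(B_r)}\le\sum_jm_j\,r^{2-2/s}\,\|v\|_{L^s(0,T;L^q(B_r))},
\]
and the claim follows.
\end{proof}

\begin{lem}\label{lem-growth}
There are $C,c_0>0$, independent of $x_0$, $t$ and $r$, such that:

\textup{(a)} $\xi=\chi_{\{w=0\}}$ a.e.;

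\textup{(b)} $S(r)\le C\big(w(x_0,t)+r^2\big)$;

\textup{(c)} if $S(r)\le c_0r^2$, then $w(\cdot,t)=0$ in $B_{r/2}$.
\end{lem}

\begin{proof}
By continuity it suffices to consider a.e. $t$. Testing \eqref{E} with a cut-off function and using $y\ge0$ and Lemma \ref{lem-mem}, we find
\begin{equation}\label{vol}
\fint_{B_r}(1-\xi)\le C r^{-2}S(4r).
\end{equation}

(a) Since $\xi$ is non-increasing in time, $0\le\xi(t)w(t)\le\int_0^t\xi y=0$. If $x_0$ is a density point of $\{w(\cdot,t)=0\}$, Lemma \ref{lem-mem} gives $S(r)\le o(1)S(2r)$, whence $S(r)=o(r^2)$. By \eqref{vol}, $\xi=1$ at almost every such point.

(b) In $B_{2r}$ write $w=h+\varphi$, where $h\ge0$ is harmonic and $\varphi=0$ on the boundary. By \eqref{E}, Lemma \ref{lem-mem} and $q>n$, we have $|\varphi|\le Cr^2+Cr^\sigma S(4r)$. Harnack's inequality for $h$ yields, for small $r$,
\[
S(r)\le C\big(w(x_0,t)+r^2\big)+\tfrac1{32}S(4r).
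\]
Iterating up to a fixed radius proves (b).

(c) By Lemma \ref{lem-mem}, (a) and \eqref{vol},
\[
S(r)\le C\,S(2r)\fint_{B_{2r}}(1-\xi)\le Cr^{-2}S(8r)^2 .
\]
Thus $N(r)=S(r)/r^2$ satisfies $N(r)\le CN(8r)^2$. If $N(r)$ is small enough, then $N(8^{-k}r)\to0$ and $w(x_0,t)=0$. We apply this at each point of $B_{r/2}$, with radius $r/2$.
\end{proof}

The liquid region $\Lq=\{w>0\}$ is open. The solid $\Lambda_t=\{w(\cdot,t)=0\}$ is closed in $\Omega$ and decreases with $t$. In $\Lq$ we have $\A y=0$, so $y$ is continuous there. It is also positive there: if $w(x,t)>0$, then $y(x,\tau)>0$ at some $(x,\tau)\in\Lq$ with $\tau<t$, and Harnack's inequality applies along $\{x\}\times[\tau,t]\subset\Lq$. Outside $\Lq$ we take the representative $y=0$.

\section{Melting time}\label{sec-time}

\subsection*{Blow-up limits}

To rescale at $z_0$ with radius $r$ means to evaluate $r^{-2}w$, $y$, $r^{-1}F$ and $rv$ at $(x_0+rx,t_0+r^2t)$. We denote the results by $w_r,y_r,F_r,v_r$. The equations are unchanged, and the norm of $v_r$ in $L^s(L^q)$ is $O(r^\sigma)$. If $w(z_0)\le r^2$, Lemmas \ref{lem-mem} and \ref{lem-growth} give, for $R\ge1$ with $Rr$ small,
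\begin{equation}\label{resc}
\sup_{B_R\times(-\infty,0]}w_r\le CR^2,\qquad \sup_{t\le0}\|F_r(\cdot,t)\|_{L^q(B_R)}\le C_R\,r^\sigma .
\end{equation}

\begin{lem}\label{lem-blow}
Let $w_k,y_k$ be the rescalings at points $z_k$ with radii $r_k\to0$, where $w(z_k)\le r_k^2$. Along a subsequence, $y_k\to0$ and $w_k\to W$ locally uniformly in $\R^n\times(-\infty,0]$. The limit does not depend on $t$, and
\[
W\ge0,\qquad\Delta W=\chi_{\{W>0\}},\qquad 0\le D^2W\le I .
\]
On each compact subset of the interior of $\{W=0\}$, $w_k(\cdot,0)$ vanishes for large $k$.
\end{lem}

\begin{proof}
By \eqref{E}, \eqref{resc} and the bound on $y$, the $w_k$ are locally equicontinuous. Let $W$ be a limit. Then $Y=\partial_tW$ is bounded, non-negative and subcaloric, and
\[
\int_{-\infty}^0Y(x,t)\,dt\le C(1+|x|^2).
\]
We claim that $Y=0$. After mollification we may assume that $Y$ is smooth. Let $m=\sup Y$ and choose $(\bar x,\bar t)$ with $m-Y(\bar x,\bar t)\le\delta$. The function $m-Y$ is non-negative and supercaloric. Comparison with the heat kernel gives, for any $R,N>0$,
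\[
\fint_{B_R(\bar x)}\big(m-Y(\cdot,\bar t-\tau)\big)\le C_N\,\delta\qquad\text{for }R^2\le\tau\le(N+1)R^2 .
\]
Integrating in $\tau$ we get $(m-C_N\delta)NR^2\le C(1+|\bar x|^2+R^2)$. We let $R\to\infty$, then $\delta\to0$, then $N\to\infty$, and find $m=0$.

Since $y_k\ge0$, it follows that $y_k\to0$ in $L^1$ on bounded sets, and then uniformly by (B1). By \eqref{E}, $\Delta W$ takes values in $[0,1]$ and equals $1$ in $\{W>0\}$. It vanishes a.e. in $\{W=0\}$ because $W\in W^{2,2}_{loc}$. Convexity follows from (B5), and then $D^2W\le I$ from $\Delta W\le1$. The last assertion follows from Lemma \ref{lem-growth}(c).
\end{proof}

If $z_k\in\Lq$ and $w(z_k)\to0$, the choice $r_k=w(z_k)^{1/2}$ gives $y(z_k)\to0$. Hence $y$ is continuous. Since $\Lambda_t=\bigcap_{\tau<t}\Lambda_\tau$, equation \eqref{E} now holds for every $t$, with $\xi=\chi_{\Lambda_t}$.

\subsection*{A lower bound for the temperature}

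In the next lemma, either $d(x)=x\cdot e$ with $|e|=1$ and $j=1$, or $d$ is the distance to a linear subspace of dimension at most $n-2$ and $j=0$.

\begin{lem}\label{lem-hopf}
There is a universal $c_1>0$, and for each $\rho\in(0,\frac14)$ there is $\delta>0$, with the following property. Rescale at any point with a radius $r\le\delta$, and suppose that $D\times(-2,0]$ is liquid, where $D=\{x\in B_2:d(x)>\delta\}$. Then
\[
y_r(x,t)\ge c_1\rho^{\,j}\,y_r(x',-1)
\]
for all $x,x'\in\overline B_1$ with $d(x)\ge\rho$ and $d(x')\ge\frac14$, and all $t\in[-\frac12,0]$.
\end{lem}

\begin{proof}
Let $\zeta$ solve the rescaled equation $\A\zeta=0$ in $D\times(-\frac34,0]$ with zero lateral data. As initial datum take a fixed bump function of height one, centered at $x'$ and supported in $B_{1/16}(x')$. Harnack's inequality and the comparison principle give $y_r\ge c\,y_r(x',-1)\,\zeta$ with $c$ universal.

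Let $\delta\to0$. After a rotation $d$ is fixed, and along subsequences $x'$ converges. The drift tends to zero and the sets $D$ exhaust $B_2\cap\{d>0\}$. By the energy estimate and (B2), $\zeta$ converges to the solution $\zeta_0$ of the corresponding Dirichlet problem for the heat equation, uniformly on $(\overline B_1\cap\{d\ge\rho\})\times[-\frac12,0]$. If $j=1$, Hopf's lemma gives $\zeta_0\ge c\rho$ on this set. If $j=0$, the subspace has zero capacity, so $\zeta_0$ is caloric in the whole ball and $\zeta_0\ge c$. In both cases $c$ depends only on $n$.
\end{proof}

\begin{prop}\label{prop-low}
For every $\eps\in(0,1)$ we have locally $y\ge c_\eps\,w^{(1+\eps)/2}$.
\end{prop}

\begin{proof}
Fix $R\ge2$ so large that $c_1/(2\ell)\ge R^{-1-\eps}$, where $\ell=8\sqrt n\,R$. We claim that there is $r_0>0$ with the following property. If $w(z)=r^2$ with $0<r\le r_0$, then there is an earlier point $z'$, at spatial distance at most $2\ell r$, such that
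\begin{equation}\label{step}
w(z')\ge R^2w(z),\qquad y(z)\ge R^{-1-\eps}y(z').
\end{equation}
Suppose this fails at points $z_k$ with $r_k\to0$, and let $W$ be given by Lemma \ref{lem-blow}. Then $W(0)=1$, and $|\nabla W(0)|\le\sqrt2$ because $W\ge0$ and $D^2W\le I$. Write $\nabla W(0)=|\nabla W(0)|e$ with $|e|=1$. By convexity $W>0$ in $\{x\cdot e\ge-\frac12\}$. Put $\bar x=-e/2$. Since $\Delta W=1$ in this half-space, the closed ball of radius $\ell/4$ about $\bar x+\ell e/2$ contains a point $x'$ with $W(x')\ge\ell^2/(32n)=2R^2$. For large $k$ we have $w_k(x',-\ell^2)\ge R^2$. Moreover, Lemma \ref{lem-hopf} applies with center $\bar x$, radius $\ell$ in the present variables, and $\rho=1/(2\ell)$. It gives $y_k(0,0)\ge R^{-1-\eps}y_k(x',-\ell^2)$, a contradiction.

By \eqref{step}, the quotient $y/w^{(1+\eps)/2}$ is at least as large at $z$ as at $z'$. We iterate until $w>r_0^2$. The radii grow geometrically, so the total spatial displacement is at most $4\ell r_0$, and the points stay in a slightly larger compact set. On the part of that set where $w\ge r_0^2$, the quotient has a positive minimum.
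\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Let $\theta(x)=\max\{t\le T:w(x,t)=0\}$. It is positive by Lemma \ref{lem-growth}(c), since $w\le Ct$. Proposition \ref{prop-low} gives $\partial_t\big(w^{(1-\eps)/2}\big)\ge c$ in $\Lq$. Together with Lemma \ref{lem-growth}(b), this yields
\[
\theta(x_0)-\theta(x)\le C\,w\big(x,\theta(x_0)\big)^{(1-\eps)/2}\le C|x-x_0|^{1-\eps}.
\]
The other assertions have already been proved.
\end{proof}

\section{Regular part of the interface}\label{sec-reg}

Let $z_0\in\I$. Lemma \ref{lem-growth}(c), used at times $t\downarrow t_0$, shows that $\sup_{B_r(x_0)}w(\cdot,t_0)\ge c_0r^2$. Hence every limit $W$ of rescalings at interface points satisfies $0\in\partial\{W>0\}$. Limits with the fixed center $z_0$ are called blow-ups at $z_0$.

The boundary of the convex set $\{W=0\}$ is a null set, so by Lemma \ref{lem-blow} the rescaled solids converge locally in measure to $\{W=0\}$. If $z_0\in\Sigma$, every blow-up therefore solves $\Delta W=1$ in $\R^n$, and it is a non-negative quadratic form by Liouville's theorem. If $z_0\notin\Sigma$, the zero set of some blow-up has interior points. By (B5) and a diagonal argument, some blow-up at $z_0$ then has the form $\frac12(x\cdot e)_+^2$.

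\subsection*{Improvement of flatness}

For $z_0\in\I$ we put $M(r)=\sup_{Q_r(z_0)}y$ and
\[
E(r)=\min\Big\{\big\|w_r(\cdot,0)-\tfrac12(x\cdot e-d)_+^2\big\|_{L^2(B_1)}:\ |e|=1,\ |d|\le\tfrac12\Big\}.
\]
The following linearization argument is of a standard type; compare \cite{Mon09}.

\begin{lem}\label{lem-flat}
There are a universal $\rho\in(0,\frac14)$ and a number $\eps_0>0$, independent of $z_0$, such that the following holds. If $0<\eps\le\eps_0$ and
\begin{equation}\label{flat}
E(r)\le\eps,\qquad M(r)+r^\sigma\le\eps_0\eps,
\end{equation}
then \eqref{flat} also holds with $(\rho r,\eps/2)$ in place of $(r,\eps)$.
\end{lem}

\begin{proof}
Consider points $z_k\in\I$ and numbers $r_k,\eps_k$ that satisfy the hypothesis with $\eps_0\to0$. It suffices to prove the conclusion along a subsequence. After rotations, the minimum in $E(r_k)$ is attained at $P_k=\frac12(x_n-d_k)_+^2$. Let $W$ be given by Lemma \ref{lem-blow}. Since $0\in\partial\{W>0\}$, we have $d_k\to0$ and $W=\frac12(x_n)_+^2$ in $B_1$. For each $\delta>0$, the set $B_{1/2}\cap\{x_n<-\delta\}$ is therefore solid for $t\le0$ when $k$ is large. By (B3), $M(\rho r_k)\le C\rho^{\gamma_0}M(r_k)$ with $C$ universal.

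Let $\psi_k=(w_k(\cdot,0)-P_k)/\eps_k$. Then $\|\psi_k\|_{L^2(B_1)}\le1$ and
\[
\Delta\psi_k=\eps_k^{-1}\big(\chi_{\{w_k>0\}}-\chi_{\{P_k>0\}}\big)+\eps_k^{-1}(y_k+\dv F_k).
\]
The product of the first term with $\psi_k$ is non-negative. The second term tends to zero in $H^{-1}(B_1)$ by \eqref{resc} and \eqref{flat}. By Caccioppoli's inequality, a subsequence converges weakly in $H^1_{loc}(B_1)$ and strongly in $L^2_{loc}(B_1)$. The limit $\psi$ vanishes in $\{x_n<0\}$ and is harmonic in $\{x_n>0\}$. Odd reflection gives
\[
\psi=(x_n)_+(a+b\cdot x)+O(|x|^3),\qquad b\perp e_n,
\]
with universal bounds. Let $P_k'$ be the profile with direction $(e_n+\eps_kb)/|e_n+\eps_kb|$ and offset $d_k-\eps_ka$. Then $(P_k'-P_k)/\eps_k\to(x_n)_+(a+b\cdot x)$ uniformly in $B_1$. Hence $E(\rho r_k)\le(C\rho+o(1))\eps_k$. It remains to choose $\rho$ so that $C\rho$, $C\rho^{\gamma_0}$ and $\rho^\sigma$ are less than $\frac12$.
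\end{proof}

At a point of $\I\setminus\Sigma$, the inequalities \eqref{flat} hold strictly with $\eps=\eps_0$ at some radius $r_1$. By continuity of $w$ and $y$, they hold at all points $z_0$ of a neighborhood $\mathcal N$ in $\I$. Thus $E(\rho^kr_1)+M(\rho^kr_1)\le C2^{-k}$. Comparing the optimal profiles at consecutive scales, we find that their parameters satisfy
\[
|e_{k+1}-e_k|+|\rho\,d_{k+1}-d_k|\le C2^{-k}.
\]
Since the $d_k$ are bounded, this gives $|d_k|+|e_k-\nu|\le C2^{-k}$ for a unit vector $\nu=\nu(z_0)$. We interpolate the resulting $L^2$ estimate with the H\"older bound on $w_r$, and use the decay of $M$ for earlier times. For a universal $\alpha\in(0,\sigma]$ we obtain
\begin{equation}\label{wexp}
\big|w-\tfrac12\big((x-x_0)\cdot\nu\big)_+^2\big|\le Cr^{2+2\alpha}\quad\text{in }Q_r(z_0),\qquad z_0\in\mathcal N .
\end{equation}
With Lemma \ref{lem-growth}(c), it follows that in $Q_r(z_0)$
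\begin{equation}\label{strip}
w>0\ \text{ if }(x-x_0)\cdot\nu>Cr^{1+\alpha},\qquad w=0\ \text{ if }(x-x_0)\cdot\nu<-Cr^{1+\alpha}.
\end{equation}
In particular $\mathcal N\cap\Sigma=\emptyset$, so $\Sigma$ is closed.

\subsection*{The Stefan condition}

\begin{lem}\label{lem-slope}
For $z_0\in\mathcal N$ there is $\mu=\mu(z_0)\in[c,C]$ such that
\[
\big|y-\mu\big((x-x_0)\cdot\nu\big)_+\big|\le Cr^{1+\alpha/2}\qquad\text{in }Q_r(z_0).
\]
\end{lem}

\begin{proof}
Take $x_0=0$ and $\nu=e_n$. Suppose that $|y-\mu x_n|\le Nr^{1+\alpha/2}$ in $Q_r(z_0)\cap\Lq$, with $|\mu|\le N$. We show that, for a universal $\rho$ and all small $r$, the same bound holds at radius $\rho r$ with a slope $\mu'$ satisfying $|\mu'-\mu|\le CNr^{\alpha/2}$.

After rescaling, let $\A\zeta=0$ in $Q_1$, with $\zeta=x_n$ on the parabolic boundary. By (B4), $|\zeta-x_n|\le Cr^\sigma$. The function
\[
\psi=(y_r-\mu r\zeta)/(Nr^{1+\alpha/2})
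\]
solves $\A\psi=0$ in the liquid, where $|\psi|\le2$. On the interface $|\psi|\le\eta:=Cr^{\alpha/2}$, by \eqref{strip}. The functions $(\pm\psi-2\eta)_+$, extended by zero to the solid, are thus subsolutions. By (B3), $|\psi|\le C|x_n|^{\gamma_0}+o(1)$ in the liquid part of $Q_{1/2}$, as $r\to0$. By (B2) and compactness, $\psi$ is then uniformly close, in the liquid part of $Q_{1/4}$, to a continuous function which is bounded by $2$, caloric in $Q_{1/2}\cap\{x_n>0\}$ and zero for $x_n\le0$. Hence $|\psi-ax_n|\le C\rho^2+o(1)$ in the liquid part of $Q_\rho$, for some $|a|\le C$. We choose $\rho$ with $C\rho^2\le\frac12\rho^{1+\alpha/2}$ and put $\mu'=\mu+aNr^{\alpha/2}$.

We iterate, starting from a small radius $r_2$ with $\mu=0$ and $N$ large. The slopes stay below $CNr_2^{\alpha/2}\le N$ in absolute value, and they converge. With \eqref{strip} this proves the expansion. Finally, Proposition \ref{prop-low} and \eqref{wexp} at the point $(r\nu,t_0)$ give $\mu r+Cr^{1+\alpha/2}\ge c\,r^{1+\alpha/4}$. A fixed small $r$ yields $\mu\ge c$.
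\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(ii)]
By part (i), two points $z_0,z_1\in\mathcal N$ have parabolic distance $h\le C|x_0-x_1|^{1/4}$. Comparing their expansions from Lemma \ref{lem-slope} on a ball of radius $\sqrt h$, at the earlier of the two times, shows that the vectors $\mu\nu$ differ by at most $Ch^{\alpha/4}$. Thus $\mu$ and $\nu$ are $C^{\gamma}$ functions of $x_0$, with $\gamma=\alpha/16$.

Let $z_0\in\mathcal N$, let $r=|x-x_0|$ be small, and suppose that $\theta(x)\le t_0$. For $\theta(x)<t\le t_0$, let $\bar x$ be a point of $\Lambda_t$ nearest to $x$, and put $\bar z=(\bar x,t)$ and $d=|x-\bar x|$. Since $x_0\in\Lambda_t$, we have $d\le r$ and $\bar z\in\mathcal N$. The ball $B_d(x)$ is liquid at time $t$, so \eqref{strip} forces $(x-\bar x)\cdot\nu(\bar z)\ge d/2$. By \eqref{wexp} and Lemma \ref{lem-slope} at $\bar z$,
\[
\partial_t\sqrt{2w}\,(x,t)=\frac{y}{\sqrt{2w}}(x,t)=\mu(\bar z)+O(d^{\alpha/2})=\mu(z_0)+O(r^\gamma).
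\]
We integrate in $t$ and use \eqref{wexp} and \eqref{strip} at $z_0$:
\[
\big(t_0-\theta(x)\big)\big(\mu(z_0)+O(r^\gamma)\big)=\sqrt{2w(x,t_0)}=(x-x_0)\cdot\nu(z_0)+O(r^{1+\alpha}).
\]
Therefore $\theta(x)=\theta(x_0)-(x-x_0)\cdot\nu(z_0)/\mu(z_0)+O(r^{1+\gamma})$. If $\theta(x)>t_0$, the same formula follows by exchanging the two points. So $\theta$ is $C^{1,\gamma}$ with $\nabla\theta=-\nu/\mu$, and Lemma \ref{lem-slope} gives \eqref{Stefan}.
\end{proof}

\section{Singular set}\label{sec-sing}

Following the plan of \cite{FRS}, we show that near a singular point the solid disappears faster than linearly in time. We fix $z_0=(0,t_0)\in\Sigma$ and allow the constants to depend on it. Let
\[
\beta_*=\sup\big\{\beta\ge0:\ M(r)=O(r^\beta)\text{ as }r\to0\big\}.
\]
The argument balances two effects. If $\beta_*$ is small, the liquid is warm and melts the solid quickly. If $\beta_*$ is large, there is little solid left.

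\subsection*{Transfer of heat to small scales}

By Lemma \ref{lem-blow} and the monotonicity of $w$, for each $\delta>0$ and all small $R$ there is a blow-up $p$ at $z_0$ such that
\begin{equation}\label{thin}
\big\{x\in B_{2R}:\dist(x,\{p=0\})>\delta R\big\}\times(t_0-2R^2,T]\subset\Lq .
\end{equation}
Here $\{p=0\}$ is a proper linear subspace. We put $j=0$ if its dimension is at most $n-2$ for every blow-up, and $j=1$ otherwise. For $t\ge t_0$ define
\[
a(r,t)=\max_{B}\,\min_{x\in B}\,y(x,t-r^2),
\]
where $B$ runs over the closed balls of radius $r/4$ contained in $\overline B_r$.

\begin{lem}\label{lem-desc}
For each $\eps>0$ there is $\rho\in(0,\frac14)$ such that
\[
a(\rho^kR,t)\ge\rho^{k(j+\eps)}a(R,t)
\]
for all small $R$, all $k\ge0$ and all $t\in[t_0,T]$. In particular $\beta_*\le j$.
\end{lem}

\begin{proof}
Choose $\rho$ with $\rho^\eps\le c_1/2$, and rescale at $(0,t)$ with radius $R$. Let $Z$ be the subspace in \eqref{thin} if $j=0$, and a hyperplane containing it if $j=1$. The optimal ball for $a(R,t)$ contains a point $x'$ with $\dist(x',Z)\ge\frac14$. Let $e\perp Z$ be a unit vector, on the side of $x'$ if $j=1$. The ball of radius $\rho/4$ about $3\rho e/4$ has distance $\rho/2$ from $Z$. Lemma \ref{lem-hopf} gives $a(\rho R,t)\ge c_1(\rho/2)^ja(R,t)$, and we iterate. The last assertion follows from $M(r)\ge a(r,t_0)$ and $a(R,t_0)>0$.
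\end{proof}

\subsection*{Expansion at a singular point}

The second step of the next proof tests the equation against a function that is harmonic in a half-space and whose trace and normal derivative have the same sign. This idea is borrowed from the work of Franceschini and Savin \cite{FS} on homogeneous solutions of the thin obstacle problem. Our test function is not homogeneous, which makes a frequency formula unnecessary.

\begin{lem}\label{lem-exp}
If $0<\beta<\min(\beta_*,\sigma)$, then after a rotation
\[
w(x,t_0)\ge\tfrac12x_n^2-C|x|^{2+\beta}\qquad\text{near }x=0 .
\]
\end{lem}

\begin{proof}
We work at time $t_0$ in a small ball $B_{r_0}$ and write $\Lambda=\Lambda_{t_0}$. We have $y\le C|x|^\beta$ and $(\fint_{B_r}|F|^q)^{1/q}\le Cr^{1+\beta}$.

For $\varrho=2^{-k}r_0$, restrict $y$ and $F$ to $B_\varrho\setminus B_{\varrho/2}$. Let $\varphi_\varrho$ be the Newtonian potential whose Laplacian is $y+\dv F$ for these restricted data, minus its Taylor polynomial of degree two at $0$. This polynomial is harmonic. Since $q>n$, standard potential estimates and scaling give
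\begin{equation}\label{dyad}
\sup_{B_r}|\varphi_\varrho|+r\fint_{B_r}|\nabla\varphi_\varrho|\le C\varrho^\beta r^2\min(1,r/\varrho).
\end{equation}
As $0<\beta<1$, the sum $\varphi=\sum_\varrho\varphi_\varrho$ satisfies
\[
\Delta\varphi=y+\dv F,\qquad\sup_{B_r}|\varphi|+r\fint_{B_r}|\nabla\varphi|\le Cr^{2+\beta}.
\]
Let $p$ be a blow-up and $\psi=w-p-\varphi$. Then $\Delta\psi=-\chi_\Lambda$, so $\psi$ is locally of class $C^1\cap W^{2,2}$.

\emph{Step 1: the blow-up is unique.} We use the formulas of Weiss \cite{Weiss} and Monneau \cite{Mon03}. Put $\psi_r(x)=r^{-2}\psi(rx)$ and $\dot\psi_r=x\cdot\nabla\psi_r-2\psi_r$, define $\varphi_r$ and $\dot\varphi_r$ likewise, and set
\[
H(r)=\int_{\partial B_1}\psi_r^2,\qquad \mathcal W(r)=\int_{B_1}|\nabla\psi_r|^2-2H(r).
\]
Almost everywhere in $\Lambda/r$ we have $\psi_r=-p-\varphi_r$ and $\dot\psi_r=-\dot\varphi_r$. Integration by parts gives
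\begin{align*}
r\mathcal W'(r)&=2\int_{\partial B_1}\dot\psi_r^2-2\int_{B_1\cap\Lambda/r}\dot\varphi_r\ \ge\ -Cr^\beta,\\
rH'(r)&=2\mathcal W(r)+2\int_{B_1\cap\Lambda/r}(p+\varphi_r)\ \ge\ 2\mathcal W(r)-Cr^\beta .
\end{align*}
Along the sequence that defines $p$, we have $\psi_r\to0$ locally uniformly, and hence in $C^1_{loc}$ because $|\Delta\psi_r|\le1$. It follows that $\mathcal W\ge-Cr^\beta$, that $H+Cr^\beta$ is non-decreasing, and that $H(0+)=0$. So $p$ is the only blow-up, and
\begin{equation}\label{small}
\psi=o(|x|^2),\qquad\nabla\psi=o(|x|).
\end{equation}
Since $\beta_*>0$, Lemma \ref{lem-desc} forces $j=1$. After a rotation, $p=\frac12x_n^2$. Write $x=(x',x_n)$. After decreasing $r_0$ we have, in $B_{r_0}$,
\begin{equation}\label{cone}
\Lambda\subset\big\{2(n-1)x_n^2\le|x'|^2\big\},\qquad \psi(x',0)\ge-C|x'|^{2+\beta}.
\end{equation}
The second inequality is where $w\ge0$ enters.

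\emph{Step 2: volume of the solid.} For $\ell=|x'|>0$ and $a\ge0$ consider the Poisson kernel $K(a)=a(\ell^2+a^2)^{-n/2}$. Its derivatives in $a$ are
\[
K'(a)=\frac{\ell^2-(n-1)a^2}{(\ell^2+a^2)^{n/2+1}},\qquad
K''(a)=-\frac{na\,\big(3\ell^2-(n-1)a^2\big)}{(\ell^2+a^2)^{n/2+2}} .
\]
For small $h>0$ define
\[
\Phi(x)=K'(|x_n|)-\frac{K(|x_n|+h)-K(|x_n|)}{h}.
\]
The function $K'$ decreases as long as it is positive, and it stays negative afterwards. Hence $\Phi\ge0$ in the cone in \eqref{cone}. In this cone we also have $\Phi\ge c|x|^{-n}-h^{-n}$. The function $\Phi$ is harmonic off $\{x_n=0\}$, and away from the origin $\Delta\Phi=2g\,dx'|_{\{x_n=0\}}$, where
\[
0\le g=\frac{K'(0)-K'(h)}{h}\le\frac{C}{h\,\ell^{n}}\min\Big(1,\frac{h^2}{\ell^2}\Big).
\]
We apply Green's formula to $\Phi$ and $\psi$ in $B_{r_0}\setminus B_\delta$. On $\partial B_{r_0}$ we have $|\Phi|+|\nabla\Phi|\le Ch$. On $\partial B_\delta$, with $\delta<h$, we have $|\Phi|+\delta|\nabla\Phi|\le C\delta^{-n}$, so the inner boundary terms tend to zero by \eqref{small}. Using \eqref{cone} and $\beta<1$, we obtain
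\[
\int_{\Lambda\cap B_{r_0}}\Phi\le Ch-2\int_{|x'|<r_0}\psi(x',0)\,g\,dx'\le Ch+C\int_{\R^{n-1}}|x'|^{2+\beta}g\,dx'\le Ch^\beta .
\]
Taking for $h$ a large fixed multiple of $r$, we conclude that $|\Lambda\cap B_r|\le Cr^{n+\beta}$.

\emph{Step 3: conclusion.} We repeat the dyadic construction with the datum $-\chi_\Lambda$. By Step 2, the mean absolute value of each piece over $B_r$ is bounded by the right-hand side of \eqref{dyad}. This gives $V$ with $\Delta V=-\chi_\Lambda$ and $\fint_{B_r}|V|\le Cr^{2+\beta}$. The function $\psi-V$ is harmonic, and by \eqref{small} it vanishes to third order at $0$. Thus $\fint_{B_r}|\psi|\le Cr^{2+\beta}$. Since $\psi$ is superharmonic, $\psi\ge-Cr^{2+\beta}$ in $B_{r/2}$.
\end{proof}

\subsection*{Size of the singular set}

\begin{prop}\label{prop-clean}
For every $\lambda\in(1,1+\sigma)$ there are $C>0$ and arbitrarily small radii $r$ such that $\theta\le t_0+Cr^\lambda$ in $B_r$.
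\end{prop}

\begin{proof}
Let $\bar\beta=\min(\beta_*,\sigma)$. Since $\beta_*\le1$ and $\lambda<1+\sigma<2$, we can fix $\eps\in(0,1)$ with
\begin{equation}\label{gap}
\tfrac\lambda2(1+\beta_*)<1+\bar\beta-2\eps .
\end{equation}
There are $\beta\in[\bar\beta-\eps,\sigma]$ and a blow-up $p$ such that
\begin{equation}\label{lower}
w(x,t_0)\ge p(x)-C|x|^{2+\beta}\qquad\text{near }0.
\end{equation}
This is Lemma \ref{lem-exp} if $\beta_*>0$, and it is trivial with $\beta=0$ otherwise.

\emph{Step 1: the heat that arrives.} The function $f(r)=M(r)r^{-\beta_*-\eps}$ is unbounded as $r\to0$. So there are arbitrarily small $R$ with $f(R/2)\ge\max(1,f(R))$. For these radii,
\[
cR^{\beta_*+\eps}\le M(R)\le4M(R/2)\le C\fint_{Q_R(z_0)}y
\]
by (B1). Let $Z$ be a hyperplane containing the subspace in \eqref{thin}. Since $y\le M(R)$ in $Q_R(z_0)$, there is a point of $Q_R(z_0)$, at distance at least $cR$ from $Z$, where $y\ge cM(R)$. Here $c$ does not depend on $\delta$, and we take $\delta$ much smaller than $c$. Harnack's inequality on that side of $Z$ gives
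\[
a(R,t)\ge cR^{\beta_*+\eps}\qquad\text{for }t_0+2R^2\le t\le t_1:=t_0+3R^2 .
\]
With $\rho$ from Lemma \ref{lem-desc}, choose $r=\rho^kR$ such that $\rho R^{2/\lambda}<r\le R^{2/\lambda}$. We have $\fint_{B_r}y(\cdot,t-r^2)\ge4^{-n}a(r,t)$. Integrating in $t$ we obtain
\begin{equation}\label{heat}
\fint_{B_r}\big(w(\cdot,t_1-r^2)-w(\cdot,t_0)\big)\ge cR^2\Big(\frac rR\Big)^{1+\eps}R^{\beta_*+\eps}\ge c\,r^{1+\eps+\lambda(1+\beta_*)/2}.
\end{equation}

\emph{Step 2: the heat that the solid can survive.} Suppose that $w(x_1,t_1)=0$ for some $x_1\in B_r$. For small $R$, the cylinder $Q_{4r}(x_1,t_1)$ lies above time $t_0$. In it, let $\partial_t\varphi-\Delta\varphi=-\dv F$ with zero data on the parabolic boundary. By \eqref{resc} at $(x_1,t_1)$ and (B4), $|\varphi|\le Cr^{2+\sigma}$. By \eqref{E}, the function
\[
U=w-p-\varphi+Cr^{2+\beta}
\]
is supercaloric. For large $C$, \eqref{lower} gives $U\ge w-w(\cdot,t_0)\ge0$. Since $p\geq0$, we also have $U(x_1,t_1)\le Cr^{2+\beta}$. The lower bound for the Dirichlet heat kernel of the ball yields
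\[
\fint_{B_{2r}(x_1)}U(\cdot,t_1-r^2)\le C\,U(x_1,t_1)\le Cr^{2+\bar\beta-\eps}.
\]
For small $r$ this contradicts \eqref{heat} and \eqref{gap}. Hence $\theta<t_1\le t_0+Cr^\lambda$ in $B_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
Fix $\eta>0$ and $\lambda\in(1,1+\sigma)$, and let $\delta>0$ be small. By \eqref{thin}, the spatial projection of $\Sigma$ is a countable union of bounded sets $X$ with the following property. For $x_0\in X$ and $r\le r_X$, the set $\Lambda_{\theta(x_0)}\cap\overline B_r(x_0)$ lies within $\delta r$ of a hyperplane.

Consider a finite subset of $X$ of diameter at most $r\le r_X$, and let $x_0$ be a point of it where $\theta$ is least. The whole subset lies in $\Lambda_{\theta(x_0)}$. If it is $\delta r$-separated, it therefore has at most $C_n\delta^{1-n}$ points. So every subset of $X$ of diameter at most $r$ is covered by $C_n\delta^{1-n}$ sets of diameter at most $2\delta r$. We take $\delta$ small in terms of $\eta$ and iterate. Then $X$ is covered by $N_k\le C2^{k(n-1+\eta)}$ sets of diameter less than $2^{-k}$.

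Let $X_k$ be the set of $x_0\in X$ such that $\theta\le\theta(x_0)+2^{-k\lambda}$ in $B_{2^{-k}}(x_0)$. By Proposition \ref{prop-clean}, used with a slightly larger exponent, each point of $X$ lies in infinitely many $X_k$. At two points of $X_k$ closer than $2^{-k}$, the values of $\theta$ differ by at most $2^{-k\lambda}$. The graph of $\theta$ over $X_k$ is thus covered by $N_k$ cylinders of width $2^{-k}$ and height $2^{-k\lambda}$. For every $k_0$, the cylinders with $k\ge k_0$ cover the graph over $X$. We use these covers in three ways.

Each cylinder splits into $C2^{k(2-\lambda)}$ sets of parabolic diameter $C2^{-k}$. Hence $\dim_{par}\Sigma\le n+1+\eta-\lambda$.

Projecting on the time axis gives $\dim_H\{t:\Sigma_t\ne\emptyset\}\le(n-1+\eta)/\lambda$.

Finally, let $n\geq3$ and let $N_k(t)$ be the number of cylinders of generation $k$ that meet time $t$. If $d>n-1+\eta-\lambda$, then $\sum_kN_k(t)2^{-kd}$ is integrable in $t$. So $\dim_H\Sigma_t\le d$ for a.e. $t$.

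We conclude by letting $\eta\to0$ and $\lambda\to1+\sigma$ along sequences.
\end{proof}

\section{Coupling with the momentum and mass balances}\label{sec-coupled}

\subsection*{Mathematical model}

Now $\Omega$ is a bounded domain with smooth boundary $\Gamma$. As in \cite{MT}, $\Gamma$ is divided into a part $\Gamma_D$ held at the melting temperature, an insulated part $\Gamma_N$, and a part $\Gamma_C$ on which a heat flux $u$ is applied. The melt is driven by buoyancy:
\[
\tag{$\mathcal{C}$}
\left\{\begin{array}{ll}
(y,\xi)\text{ solves }(\mathcal M),&\\
\partial_tv+\iota\,(v\cdot\nabla)v-\mathrm{Pr}\,\Delta v+\nabla\pi=y\,\mathbf g&\text{in }\{y>0\},\\
\dv v=0,\quad\xi v=0&\text{in }Q,\\
y=0\text{ on }\Gamma_D,\quad\partial_ny=0\text{ on }\Gamma_N,\quad\partial_ny=u\text{ on }\Gamma_C,&\\
v=0\text{ on }\Gamma,\quad v(0)=0.&
\end{array}\right.
\]
Here $\mathrm{Pr}>0$ and $\mathbf g\in\R^n$ are arbitrary. We consider Navier--Stokes flow in the plane ($n=2$, $\iota=1$) and Stokes flow in space ($n=3$, $\iota=0$).

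Let $\mathcal V=\{\phi\in H^1(\Omega):\phi=0\text{ on }\Gamma_D\}$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. We look for solutions with
\begin{equation}\label{class}
y\in L^\infty(0,T;L^2)\cap L^2(0,T;\mathcal V),\qquad v\in L^\infty(0,T;H^1_0)\cap C([0,T];L^2).
\end{equation}
The energy equation means that
\[
\iint_Q-(y+1-\xi)\,\partial_t\phi+(\nabla y-vy)\cdot\nabla\phi=\int_0^T\!\!\int_{\Gamma_C}u\,\phi
\]
for all $\phi\in C^1([0,T];\mathcal V)$ with $\phi(T)=0$. By Sobolev's embedding, $v$ satisfies \eqref{V}, so $\{y>0\}$ is open by Theorem \ref{thm-main}. The momentum equation is tested with smooth divergence-free fields compactly supported in this set.

\begin{thm}\label{thm-coupled}
For every $T>0$ and every non-negative $u\in L^2(\Gamma_C\times(0,T))$, problem $(\mathcal C)$ has a solution in the class \eqref{class}. Every solution in this class satisfies parts \textup{(i)} and \textup{(ii)} of Theorem \ref{thm-main}, and the following.

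\textup{(a)} For Navier--Stokes flow in the plane, $\dim_{par}\Sigma\le1$. For all $t$ outside a set of Hausdorff dimension at most $1/2$, the interface $\{\theta=t\}$ is a one-dimensional $C^{1,\gamma}$ submanifold of $\Omega$, possibly empty, and the Stefan condition holds at each of its points.

\textup{(b)} For Stokes flow in space, $\dim_{par}\Sigma\le5/2$, and $\dim_H\Sigma_t\le1/2$ for a.e. $t$.
\end{thm}

\subsection*{Penalized-regularized problem}

We regularize the solid fraction by the fast reaction law of \cite{HHP}, and we penalize the velocity in the solid as in the enthalpy-porosity method \cite{VP}. With $w=\int_0^ty$, and with the boundary and initial conditions of $(\mathcal C)$, consider in $Q$
\[
\tag{$\mathcal{C}_\eps$}
\left\{\begin{array}{l}
\xi=\exp(-w/\eps),\qquad \partial_ty+v\cdot\nabla y-\Delta y+\eps^{-1}\xi y=0,\\
\partial_tv+\iota\,(v\cdot\nabla)v-\mathrm{Pr}\,\Delta v+\eps^{-1}\xi v+\nabla\pi=y\,\mathbf g,\qquad\dv v=0 .
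\end{array}\right.
\]
Notice that $\partial_t\xi=-\eps^{-1}\xi y\le0$. This sign gives an estimate that does not depend on the shape of the solid. Its proof is deferred to Appendix A.

\begin{lem}\label{lem-NS}
Let $0\le k\in L^\infty(Q)$ be continuous and non-increasing in $t$ for a.e. $x$, and let $f\in L^2(Q)$. In the two cases above, let $v$ be the solution of
\[
\partial_tv+\iota\,(v\cdot\nabla)v-\mathrm{Pr}\,\Delta v+kv+\nabla\pi=f,\quad\dv v=0,\quad v|_\Gamma=0,\quad v(0)=0 .
\]
Then
\[
\mathrm{Pr}\,\|\nabla v(t)\|^2+\int_\Omega k(t)|v(t)|^2\le C\qquad\text{for }0\le t\le T,
\]
where $C$ depends only on $\Omega$, $T$, $\mathrm{Pr}$ and a bound for $\|f\|_{L^2(Q)}$. If $f\in L^\infty(0,T;L^2)$, then also $\|v(t+h)-v(t)\|^2\le Ch$, where $C$ depends in addition on this norm of $f$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm-coupled}]
We first solve $(\mathcal C_\eps)$. Given $0\le\hat y\in L^2(Q)$, put $\xi=\exp(-\eps^{-1}\int_0^t\hat y)$. Solve the momentum equation with force $\hat y\,\mathbf g$, and then the linear equation for $y$. The maximum principle gives $y\ge0$. Testing with $y$ bounds $y$ in $L^\infty(0,T;L^2)\cap L^2(0,T;\mathcal V)$, independently of $\hat y$ and $\eps$. For fixed $\eps$ and $\hat y$ in a bounded set, Lemma \ref{lem-NS} bounds $\partial_ty$ in $L^2(0,T;\mathcal V')$. The map $\hat y\mapsto y$ is therefore compact in $L^2(Q)$. It is continuous, by these bounds and uniqueness for the two decoupled problems. Schauder's theorem gives a solution $(y_\eps,\xi_\eps,v_\eps)$.

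By Lemma \ref{lem-NS}, $v_\eps$ is bounded in $L^\infty(0,T;H^1_0)\cap C^{1/2}([0,T];L^2)$. Each $y_\eps$ is a non-negative subsolution, so by (B1) the $y_\eps$ are uniformly bounded away from $\Gamma$. Equation \eqref{E} holds for the approximations, and it bounds $w_\eps$ in $L^\infty(0,T;W^{1,6}_{loc})$. Along a subsequence,
\begin{align*}
y_\eps&\rightharpoonup y\ \text{ in }L^2(0,T;\mathcal V),& \xi_\eps&\overset{*}{\rightharpoonup}\xi\ \text{ in }L^\infty(Q),\\
v_\eps&\to v\ \text{ in }C([0,T];L^2),& w_\eps&\to w\ \text{ locally uniformly}.
\end{align*}
The energy equation passes to the limit. On compact subsets of $\{w>0\}$ we have $\xi_\eps/\eps\to0$ uniformly. Hence $\xi=0$ there, and the momentum equation holds there. On $\{w=0\}$ we have $y=\partial_tw=0$ a.e., so $y\xi=0$. The bound $\int_\Omega\xi_\eps|v_\eps|^2\le C\eps$ gives $\xi v=0$. Thus $(y,\xi)$ solves $(\mathcal M)$, we have $\{w>0\}=\{y>0\}$, and $(y,\xi,v)$ solves $(\mathcal C)$.

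For any solution in the class \eqref{class}, condition \eqref{V} holds with $s$ arbitrarily large, with $q$ arbitrarily large if $n=2$, and with $q=6$ if $n=3$. We apply Theorem \ref{thm-main} and let $\sigma\to1$, respectively $\sigma\to1/2$, in part (iii).
\end{proof}

\begin{rem}
Theorem \ref{thm-coupled} requires no smoothness of the control, so it covers fluxes that are piecewise constant in time, such as those produced by an instantaneous strategy. We do not prove uniqueness for $(\mathcal C)$, regularity where the interface meets the wall, or optimality of the bound $1/2$ in (a). A solid below the melting temperature is not treated. For three-dimensional Navier--Stokes flow, Theorem \ref{thm-main} applies only as long as the velocity satisfies \eqref{V}.
\end{rem}

\section*{Appendix A: proof of Lemma \ref{lem-NS}}

For bounded $k$ the solution is unique and strong \cite[Chap.~III]{Temam}: $v\in C([0,T];H^1_0)$, and $\partial_tv$ and $\iota(v\cdot\nabla)v$ belong to $L^2(Q)$. For a field $z$ put
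\[
N_z(t)^2=\mathrm{Pr}\,\|\nabla z(t)\|^2+\int_\Omega k(t)|z(t)|^2 .
\]
The energy identity gives $\|v(t)\|\le C$ and $\int_0^TN_v^2\le C$.

Let $z$ solve the linear problem ($\iota=0$) on $(t',t)$ with a source $G\in L^2(Q)$. We test with $\partial_tz$ and use that $k$ is non-increasing, as in the linear theory on increasing domains \cite{GS}. This gives
\[
\tag{A1} N_z(t)^2\le N_z(t')^2+\int_{t'}^t\|G\|^2 ,
\]
which proves the first assertion when $\iota=0$.

Now let $n=2$ and $\iota=1$. If $G=0$, then $N_z$ is non-increasing by (A1), and the energy identity yields
\[
\tag{A2} N_z(t)\le(t-t')^{-1/2}\|z(t')\| .
\]
If instead $z(t')=0$, the energy identity and Ladyzhenskaya's inequality yield
\[
\tag{A3} \|z(t)\|\le C\|G\|_{L^{4/3}(\Omega\times(t',t))}.
\]
Put $h=t-t'$ and $\bar N=\max_{[t',t]}N_v$. On this interval,
\[
\|(v\cdot\nabla)v\|_{L^{4/3}(\Omega)}\le\|v\|_{L^4}\|\nabla v\|\le C\bar N^{3/2}.
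\]
We regard $-(v\cdot\nabla)v$ as a source and split it over the intervals $(t-2^{-i}h,\,t-2^{-i-1}h)$, $i\ge0$. Let $z_i$ be the response to the $i$-th piece, starting from zero. We use (A3) on that interval and (A2) afterwards, and find $N_{z_i}(t)\le C(2^{-i}h)^{1/4}\bar N^{3/2}$. Summing over $i$, and using (A1) for the remaining part of $v$, we arrive at
\[
\tag{A4} N_v(t)\le N_v(t')+\|f\|_{L^2(Q)}+Ch^{1/4}\bar N^{3/2}.
\]

The function $N_v$ is continuous and $N_v(0)=0$. Let $m\geq0$ be an integer with $2^m\ge2\|f\|_{L^2(Q)}$, and suppose that $N_v$ reaches $2^{m+1}$ for the first time at $t$. Let $t'<t$ be the last time at which $N_v=2^m$. Then (A4) gives $h\ge c\,4^{-m}$, so $\int_{t'}^tN_v^2\ge c$. These intervals are disjoint for different $m$. Since $\int_0^TN_v^2\le C$, only a bounded number of levels is reached. This proves the first assertion.

For the second, test the equation on $(t,t+h)$ with the fixed field $v(t)$. For $\tau\ge t$ we have $k(\tau)\le k(t)$, so $\int_\Omega k(\tau)|v(\tau)||v(t)|\le N_v(\tau)N_v(t)$. The other terms are controlled by the $H^1$ bound. Hence $|(v(t+h)-v(t),v(t))|\le Ch$. By the energy identity, $\|v\|^2$ is Lipschitz in time. These two facts give $\|v(t+h)-v(t)\|^2\le Ch$. \qed

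\section*{Appendix B: parabolic equations and the obstacle problem}

Let $Q_r=Q_r(0,0)$, and let $v$ satisfy \eqref{V} with norm at most $1$ in $L^s(-1,0;L^q(B_1))$. After rescaling with a small radius this is always the case. The following facts belong to the De Giorgi--Nash--Moser theory for $\A$; see \cite{AS} and \cite[Chaps.~II--III]{LSU}. The constants $C$ and $\gamma_0>0$ are universal.

\smallskip
(B1) If $\psi\ge0$ and $\A\psi\le0$ in $Q_1$, then $\sup_{Q_{1/2}}\psi\le C\fint_{Q_1}\psi$.

\smallskip
(B2) Solutions of $\A\psi=0$ satisfy interior H\"older estimates, and non-negative solutions satisfy the parabolic Harnack inequality. The comparison principle holds in cylinders.

\smallskip
(B3) If $\psi\ge0$ and $\A\psi\le0$ in $Q_1$, and $\psi=0$ in $\{x_n<-\delta\}$, then
\[
\sup_{Q_\rho}\psi\le C(\rho+\delta)^{\gamma_0}\sup_{Q_1}\psi\qquad\text{for }0<\rho\le1 .
\]

(B4) The solution of $\A\psi=f+\dv G$ in $Q_1$ with zero data on the parabolic boundary is continuous, and $|\psi|\le C\big(\|f\|_{L^s(L^q)}+\|G\|_{L^s(L^q)}\big)$.

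\smallskip
We also use the following theorem of Caffarelli \cite{Caf77,Caf98}.

\smallskip
(B5) Let $W\ge0$ solve $\Delta W=\chi_{\{W>0\}}$ in $\R^n$, with at most quadratic growth. Then $W$ is convex. If moreover $0\in\partial\{W>0\}$ and $\{W=0\}$ has interior points, then $r^{-2}W(rx)\to\frac12(x\cdot e)_+^2$ locally uniformly as $r\to0$, for some unit vector $e$.

\end{document}
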